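\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Sone}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\ee}{\mathbf e}
\newcommand{\One}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\sigp}{\sigma_{\mathrm p}}
\newcommand{\Tirr}{\Theta_{\mathrm{irr}}}
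\newcommand{\Tunc}{\Theta_{\mathrm{unc}}}
\newcommand{\Tgrp}{\Theta_{\mathrm{grp}}}

\title[Universal Point-Spectral Koopman Calibration]{Universal Point-Spectral Koopman Calibration: Transfinite SCI Heights And Non-Borel Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sorg realized every finite raw type-$G$ Solvability Complexity Index (SCI) by Koopman eigenvalue problems on the Cantor space. The problem of height $m$ has $m$ alternating quantifiers over labelled eigenvalues written into it. We show that one fixed question without labels suffices, and that it reaches beyond all countable heights. Call a question \emph{universal} on a class of maps if membership in each analytic subset of $2^{\N}$ is finite-query equivalent to that question on a compact subfamily. A universal question realizes every countable ordinal as an exact height, and on the whole class no tower of countable height decides it from exact point evaluations.

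First, on the Bernoulli Cantor space, the question whether the point spectrum contains an infinite subgroup of the circle is universal on measure-preserving homeomorphisms. The question whether some eigenvalue is not a root of unity is universal on recurrent homeomorphisms with Radon--Nikod\'ym derivative arbitrarily close to $1$.

Second, on every closed manifold of dimension at least two, uncountability of the point spectrum is universal on recurrent $C^\infty$ diffeomorphisms near the identity, and the subgroup question is universal on volume-preserving ones. These results hold on every $L^p$, $1\le p\le\infty$.

Third, for unimodular $L^\infty$ eigenvalues of continuous nonsingular maps, all three questions are analytic, so no larger class of sets can be realized. They are Borel for ergodic maps and for $C^2$ circle diffeomorphisms.
\end{abstract}

\maketitle

\begin{center}\small
\textbf{Keywords:} Solvability Complexity Index; Koopman operators; point spectrum; analytic sets; nonsingular dynamics; approximation by conjugation
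\end{center}
\tableofcontents

\section{Introduction}

A tower of algorithms reads finitely many values of its input at a time and reaches the answer through successive limits. The least number of limits that suffices is the Solvability Complexity Index (SCI) of the problem \cite{Han11,BCHNS15}. In this paper the input is a continuous map $F$, a query returns an exact value $F(x)$, and the question concerns the eigenvalues of the Koopman operator $\K_Ff=f\circ F$. We use raw type-$G$ towers, which may process the answers in any way. Lower bounds for them therefore apply to all more restrictive models.

Many natural questions about spectral type lie at low levels. Colbrook, Mezi\'c and Stepanenko \cite{CMS24} detect non-unit Koopman eigenvalues of measure-preserving systems in two limits, given control of the modulus of continuity, and show that one limit fails even for smooth torus maps. Colbrook and Coote \cite{CC26} place the spectral types of Schr\"odinger operators at heights two and three.

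Arbitrarily large Koopman heights were obtained by Sorg \cite[Thm.~6.13]{Sor26a}, who transported the matrix problems of \cite{Sor26b} to measure-preserving Cantor homeomorphisms. There each matrix bit is stored in a labelled root of unity, and the question of height $m$ applies $m$ alternating quantifiers to the labels. Infinite SCI is reached by attaching $m$ to the input as a tag \cite[Thm.~6.15]{Sor26a}. The same paper examines two routes to non-Borel hardness, through finite-period blocks and through a fixed eigenvalue, and proves that both fail \cite[Props.~4.8 and~5.2]{Sor26a}.

We show that a single ordinary question about the set of eigenvalues already has all these heights, and is non-Borel. Write $\T$ for the unit circle and $E(F)\subseteq\T$ for the set of unimodular $L^\infty$ eigenvalues. We consider three questions.
\begin{center}
\begin{tabular}{ll}
$\Tirr$: & Does $E(F)$ contain a number that is not a root of unity?\\
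$\Tunc$: & Is $E(F)$ uncountable?\\
$\Tgrp$: & Does $E(F)$ contain an infinite subgroup of $\T$?
\end{tabular}
\end{center}

Our results are the following.

(i) \textbf{Universal calibration on the Cantor space.} For every analytic set $A\subseteq2^\N$, membership in $A$ is finite-query equivalent to $\Tgrp$ on a compact family of measure-preserving homeomorphisms. The same holds for $\Tirr$ and $\Tunc$ with recurrent homeomorphisms whose densities lie in $[e^{-\varepsilon},e^{\varepsilon}]$, for any prescribed $\varepsilon>0$.

(ii) \textbf{Smooth calibration.} On every closed manifold of dimension at least two, the same universality holds for $\Tunc$ with recurrent $C^\infty$ diffeomorphisms, and for $\Tgrp$ with volume-preserving ones. The families can be placed in any $C^\infty$ neighbourhood of the identity. Statements (i) and (ii) form Theorem~\ref{thm:universal}.

(iii) \textbf{All countable heights, and no height.} In each of these settings the one question has every countable ordinal as its exact height on a suitable compact family. On the whole class it has no tower of countable height (Theorem~\ref{thm:heights}). For comparison, the tagged problem of \cite{Sor26a} has a tower whose height is the first infinite ordinal.

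(iv) \textbf{Limits of the phenomenon.} The three questions are analytic on all continuous nonsingular maps. They are Borel on ergodic maps and on $C^2$ circle diffeomorphisms. On measure-preserving maps, $\Tunc$ is trivial and $\Tirr$ is $\boldsymbol\Sigma^0_3$. So non-ergodicity, dimension at least two, and, for $\Tirr$ and $\Tunc$, the loss of exact measure preservation are all necessary.

Several tools are classical. Uncountable eigenvalue groups go back to Osikawa \cite{Osi77}. Towers over the adding machine, infinite products of eigenfunctions, and the Polish group structure of $E(F)$ for ergodic $F$ belong to the theory developed in \cite{Aar83,HMP91}; see \cite{DS08} for a survey. Our smooth families use the conjugation method of Anosov and Katok \cite{AK70}, and their fibres are related to Katznelson's circle diffeomorphisms \cite{Kat77}. The model for $\Tirr$ and $\Tunc$ is Hurewicz's theorem that the compact sets which contain an irrational, or are uncountable, form complete analytic sets \cite[Sec.~27.B]{Kec95}. Trees have been used to prove that other dynamical properties are non-Borel, among them distality \cite{BF96} and isomorphism of diffeomorphisms \cite{FW22}.

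The new ingredient for $\Tirr$ and $\Tunc$ is the way the tree is spread over the invariant fibres. Each node makes one eigenfunction almost constant, but only on a prescribed set of fibres. A new eigenvalue appears exactly when infinitely many of these sets have an intersection of positive measure, and we arrange that this happens exactly when the tree has a branch. In addition, every single value $F(x)$ must depend on only finitely many nodes, since one exact query could otherwise reveal the whole tree. In the smooth case this requires a localized form of the conjugation method.

\section{Koopman Framework And Finite-Query Codings}

Let $\X$ be a compact metric space with a Borel probability measure $\omega$, and give $C(\X,\X)$ the uniform metric. We write $\N=\{1,2,\dots\}$, $\Sone=\R/\Z$, $\ee(t)=e^{2\pi it}$ and $U_N=\{\lambda\in\T:\lambda^N=1\}$. For $t$ in $\R$ or $\Sone$, $\|t\|$ is the distance to the integers.

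\subsection{Eigenvalues}

\begin{definition}[Nonsingular and recurrent maps]
Let $\NS$ be the set of $F\in C(\X,\X)$ with $F_\#\omega\ll\omega$. For $F\in\NS$ put
\[
\rho_F:=\frac{dF_\#\omega}{d\omega},\qquad
E(F):=\T\cap\sigp(\K_F:L^\infty(\omega)\to L^\infty(\omega)).
\]
We regard $\Tirr,\Tunc,\Tgrp$ as maps $\NS\to\{0,1\}$, with $1$ meaning yes. We call $F$ \emph{ergodic} if $\K_F$ fixes only the constants in $L^\infty$. A homeomorphism $F$ is \emph{recurrent} (conservative in the sense of Hopf) if $F_\#\omega$ is equivalent to $\omega$ and almost every point of each Borel set returns to that set.
\end{definition}

\begin{lemma}[Independence of the exponent]\label{lem:p}
If $F$ is a recurrent homeomorphism and $\rho_F$ is bounded, then
\[
\sigp(\K_F:L^p\to L^p)=E(F)\qquad(1\le p\le\infty).
\]
\end{lemma}

\begin{proof}
Bounded eigenfunctions lie in $L^p$. Conversely, let $0\neq f\in L^p$ satisfy $f\circ F=\lambda f$. Equivalence of $F_\#\omega$ and $\omega$ gives $\lambda\ne0$. Put $a=\max(|\lambda|,|\lambda|^{-1})$. If $a>1$, then some set $\{a^k\le|f|<a^{k+1}\}$, $k\in\Z$, has positive measure, and almost none of its points return to it. Hence $|\lambda|=1$. As in \cite[Prop.~5.1]{Sor26a}, $|f|$ is then invariant, and $f\One_{\{|f|\le R\}}$ is a nonzero bounded eigenfunction for large $R$.
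\end{proof}

\begin{lemma}[Infinite products of eigenfunctions]\label{lem:product}
Let $F\in\NS$. Suppose $\|f_n\|_\infty\le1$ and $f_n\circ F=\lambda_nf_n$, where $\lambda_n\in\T\setminus\{1\}$ and $\lambda_n\to1$. If $\sum_n|f_n-1|<\infty$ on a set of positive measure, then $E(F)$ has the cardinality of the continuum.
\end{lemma}

\begin{proof}
After passing to a subsequence, $\lambda_n=\ee(\eta_n)$ with $|\eta_1|<1/2$ and $0<|\eta_{n+1}|\le|\eta_n|/3$, and $\sum_n|f_n-1|<1$ on a set of positive measure. Since $\sum_n|\lambda_n-1|<\infty$, the set $H=\{\sum_n|f_n-1|<\infty\}$ satisfies $\One_H\circ F=\One_H$ a.e. For each $L\subseteq\N$, the function $\One_H\prod_{n\in L}f_n$ is therefore a bounded nonzero eigenfunction with eigenvalue $\ee(\sum_{n\in L}\eta_n)$.

If two sets $L$ first differ at $k$, the difference of their sums has modulus between $|\eta_k|/2$ and $3|\eta_k|/2<1$. So the eigenvalues are distinct.
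\end{proof}

\subsection{Towers And Codings}

\begin{definition}[Countable heights]
Let $\Omega\subseteq C(\X,\X)$. A \emph{general algorithm} is a map $\Gamma:\Omega\to\{0,1\}$ together with finite nonempty query sets $\Lambda_\Gamma(F)\subseteq\X$, such that any $F'\in\Omega$ that agrees with $F$ on $\Lambda_\Gamma(F)$ has the same query set and the same output.

General algorithms have height $0$. For a countable ordinal $\xi\ge1$, a map $\Omega\to\{0,1\}$ has \emph{height at most $\xi$} if it is the pointwise limit of a sequence of maps of heights less than $\xi$. Its \emph{exact height} is the least such $\xi$, if there is one.
\end{definition}

A finite exact height is the usual $\mathrm{SCI}_G$. In all other cases $\mathrm{SCI}_G=\infty$.

\begin{definition}[Finite-query coding]
Let $P\subseteq2^\N$ be closed. A map $P\ni z\mapsto F_z\in C(\X,\X)$ is a \emph{finite-query coding} if it is continuous and injective, and $z\mapsto F_z(x)$ is locally constant for every $x\in\X$.
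\end{definition}

\begin{proposition}[Heights on a coded family]\label{prop:transport}
Let $(F_z)_{z\in2^\N}$ be a finite-query coding.
\begin{enumerate}
\item Each value $F_z(x)$ is determined by finitely many fixed bits of $z$, and each bit of $z$ is determined by the values of $F_z$ at finitely many fixed points.
\item A map $\Theta:\{F_z:z\in2^\N\}\to\{0,1\}$ has height at most $\xi$ if and only if $\{z:\Theta(F_z)=1\}\in\boldsymbol\Delta^0_{\xi+1}$.
\end{enumerate}
\end{proposition}

Statement (1) is finite-query equivalence in the sense of \cite[Def.~6.11]{Sor26a}.

\begin{proof}
(1) A locally constant function on $2^\N$ depends on finitely many bits. For the second claim fix $i$. The sets
\[
\{(z,z'):z_i\ne z'_i,\ F_z(x)=F_{z'}(x)\},\qquad x\in\X,
\]
are compact, and by injectivity their intersection is empty. So finitely many of them have empty intersection.

(2) If $\Gamma$ is a general algorithm, the answers to its queries at $F_z$ are constant near $z$. Thus $z\mapsto\Gamma(F_z)$ is continuous. By (1), every continuous map $2^\N\to\{0,1\}$ arises in this way. Hence the maps of height at most $\xi$ correspond to the $\{0,1\}$-valued functions of Baire class $\xi$. On a zero-dimensional Polish space these are exactly the $\boldsymbol\Sigma^0_{\xi+1}$-measurable ones, by the Lebesgue--Hausdorff--Banach theorem \cite[Thms.~24.3 and~24.10]{Kec95}.
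\end{proof}

\section{Exact Point Spectrum: Borel And Analytic Upper Bounds}\label{sec:upper}

We use two facts about a Borel set $P\subseteq X_1\times X_2$, where $X_1$ is standard Borel and $X_2$ is Polish. If all sections $P_x$ are $\sigma$-compact, then the projection of $P$ to $X_1$ is Borel (Arsenin--Kunugui, \cite[Thm.~18.18]{Kec95}). In general, $\{x:P_x\text{ is uncountable}\}$ is analytic (Mazurkiewicz--Sierpi\'nski, \cite[Thm.~29.19]{Kec95}).

Let $\mathcal B$ be the closed unit ball of $L^\infty(\omega)$ with the weak$^*$ topology. It is compact and metrizable.

\begin{lemma}[The set of eigenpairs]\label{lem:pairs}
The set $\NS$ is Borel. The set
\[
\mathcal E:=\{(F,\lambda,f)\in\NS\times\T\times\mathcal B:f\circ F=\lambda f\}
\]
is Borel, and its section over each $F$ is compact.
\end{lemma}

\begin{proof}
Let $(\varphi_i)$ be dense in $C(\X,[0,1])$. The number
\[
\sup_i\int(\varphi_i\circ F-k\varphi_i)\,d\omega=(F_\#\omega-k\omega)^+(\X)
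\]
is a Borel function of $F$. As $k\to\infty$ it decreases to the mass of the singular part of $F_\#\omega$. So $\NS$ is Borel.

For $F\in\NS$ and $h\in L^1$, let $P_Fh\in L^1$ be the density of $F_\#(h\omega)$. Each integral $\int\varphi_iP_Fh\,d\omega=\int(\varphi_i\circ F)h\,d\omega$ is continuous in $F$. Integration against the $\varphi_i$ gives countably many continuous functionals that separate the points of the Polish space $L^1$, and hence generate its Borel sets. Thus $F\mapsto P_Fh$ is Borel.

If $(h_j)$ is dense in $L^1$, then $\mathcal E$ is defined by the equations
\[
\int f\,(P_Fh_j-\lambda h_j)\,d\omega=0,\qquad j\in\N.
\]
The pairing $\mathcal B\times L^1\to\C$ is jointly continuous, and both claims follow.
\end{proof}

\begin{proposition}[Upper bounds for all nonsingular maps]\label{prop:analytic}
The relation $\{(F,\lambda):\lambda\in E(F)\}$ is Borel. For each $\sigma$-compact $W\subseteq\T$, the set $\{F\in\NS:E(F)\cap W\neq\varnothing\}$ is Borel. Each of $\Tirr,\Tunc,\Tgrp$ is the indicator of an analytic set.
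\end{proposition}

\begin{proof}
The set $\mathcal B\setminus\{0\}$ is $\sigma$-compact. So the first two claims follow from Lemma~\ref{lem:pairs} and the Arsenin--Kunugui theorem.

The set $\{\Tirr=1\}$ is a projection of a Borel set. So is $\{\Tgrp=1\}$, since it asks for an injective sequence in $\T$ such that all finite products of integer powers of its terms lie in $E(F)$. For $\Tunc$ use the Mazurkiewicz--Sierpi\'nski theorem.
\end{proof}

Taking $W=\{\lambda\}$ removes measure preservation from \cite[Prop.~5.2]{Sor26a} for $\lambda\in\T$. For ergodic invariant measures, Borelness of the eigenvalue relation also appears in \cite[Lem.~8.2]{ADKL26}. The set $W$ behind $\Tirr$ is a $G_\delta$ which is not $\sigma$-compact.

\begin{proposition}[Measure-preserving maps]\label{prop:mp}
On $\{F:F_\#\omega=\omega\}$, the predicate $\Tunc$ vanishes and $\{\Tirr=1\}$ is $\boldsymbol\Sigma^0_3$. In particular, $\Tirr$ has height at most $3$ on every finite-query coding $(F_z)_{z\in2^\N}$ by measure-preserving maps.
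\end{proposition}

\begin{proof}
Choose $h_j\in C(\X)$ with $\|h_j\|_2\le1$ and dense span in $L^2$. Let $\nu_{F,j}$ be the spectral measure on $\T$ with moments $\langle h_j\circ F^n,h_j\rangle$, $n\ge0$, and put $\nu_F=\sum_j2^{-j}\nu_{F,j}$. The moments are continuous in $F$, so $F\mapsto\nu_F$ is weak$^*$ continuous.

By the mean ergodic theorem, $\nu_{F,j}(\{\lambda\})$ is the squared norm of the projection of $h_j$ onto $\ker(\K_F-\lambda)$. Hence the atoms of $\nu_F$ are the $L^2$ eigenvalues. By truncation, as in Lemma~\ref{lem:p}, these form $E(F)$. In particular $E(F)$ is countable.

The functions
\[
a(F)=\sum_{\lambda\in\T}\nu_F(\{\lambda\})^2,\qquad
a_n(F)=\sum_{\lambda\in U_{n!}}\nu_F(\{\lambda\})^2
\]
are $\nu_F\otimes\nu_F$-measures of fixed closed sets, so they are upper semicontinuous. Now $\Tirr(F)=1$ if and only if there are rationals $t<t'$ with $a(F)\ge t'$ and $a_n(F)<t$ for all $n$. This is a $\boldsymbol\Sigma^0_3$ condition. The last claim follows from Proposition~\ref{prop:transport}.
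\end{proof}

\begin{proposition}[Ergodic maps]\label{prop:ergodic}
The ergodic maps form a Borel subset of $\NS$, and $\Tirr,\Tunc,\Tgrp$ are Borel on it.
\end{proposition}

\begin{proof}
The nonconstant elements of $\mathcal B$ form a $\sigma$-compact set. So non-ergodicity is Borel, by Lemma~\ref{lem:pairs} and the Arsenin--Kunugui theorem.

Let $F$ be ergodic. Eigenfunctions for eigenvalues in $\T$ have constant modulus, so $E(F)$ is a group. Thus $\Tgrp(F)=1$ exactly when $E(F)$ meets $\T\setminus U_{n!}$ for every $n$. This is Borel by Proposition~\ref{prop:analytic}.

We claim that $E(F)$ is uncountable if and only if
\begin{equation}\label{eq:erg}
\forall n\ \ \exists\lambda\ne1\ \ \exists f:\qquad(F,\lambda,f)\in\mathcal E,\quad\operatorname{Re}\int f\,d\omega\ge1-4^{-n}.
\end{equation}
If $E(F)$ is uncountable, separability of $L^2$ gives unimodular eigenfunctions $g,h$ with different eigenvalues and $\|g-h\|_2$ arbitrarily small. Then $f=g\bar h$ is a witness. Conversely, witnesses $(\lambda_n,f_n)$ satisfy $\|f_n-1\|_2^2\le2\cdot4^{-n}$, so $\sum_n|f_n-1|<\infty$ a.e. By nonsingularity also $f_n\circ F\to1$ a.e., whence $\lambda_n\to1$. Lemma~\ref{lem:product} now proves the claim.

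For fixed $F$ and $n$ the witnesses in \eqref{eq:erg} form a $\sigma$-compact set, so $\Tunc$ is Borel on ergodic maps. Where $\Tunc=1$ we have $\Tirr=1$. Where $\Tunc=0$, the set $\{\Tirr=1\}$ is the projection of a Borel set with countable sections, and hence Borel.
\end{proof}

\begin{corollary}[Dimension one]\label{cor:circle}
For Lebesgue measure, all three predicates are Borel on the $C^2$ diffeomorphisms of the circle.
\end{corollary}

\begin{proof}
A $C^2$ circle diffeomorphism without periodic points is ergodic for Lebesgue measure \cite[Sec.~12.7]{KH95}. Ergodic maps are covered by Proposition~\ref{prop:ergodic}. The maps of finite order form a Borel set, on which all three predicates vanish.

Every remaining map has both periodic and nonperiodic points. By Poincar\'e's classification it has an interval $I$ whose images $F^n(I)$, $n\in\Z$, are pairwise disjoint. The functions $\sum_n\lambda^n\One_{F^n(I)}$ show that $E(F)=\T$, so all three predicates equal $1$.
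\end{proof}

\section{Tree Families On The Cantor Space}\label{sec:cantor}

In this section $\mu$ is the fair Bernoulli measure on $2^\N$.

\begin{definition}[Trees]
Enumerate the nonempty finite sequences of positive integers as $s_1,s_2,\dots$, and call them nodes. Write $|s|$ for the length of $s$, and $t\preceq s$ if the node $t$ is an initial segment of $s$. A \emph{tree} is a set $T$ of nodes such that $t\preceq s\in T$ implies $t\in T$. It is \emph{ill-founded} if it contains an infinite chain, and \emph{well-founded} otherwise. Through the enumeration, the set $\Tree$ of trees is a closed subset of $2^\N$.
\end{definition}

\subsection{The Measure-Preserving Family}

Here we use the clopen cycles of \cite[Sec.~6]{Sor26a}, with composite lengths that record the order of the tree.

\begin{lemma}[Branches as subgroups]\label{lem:primes}
Assign distinct primes $\pi(t)$ to the nodes and put $N(s)=\prod_{t\preceq s}\pi(t)$. For $T\in\Tree$, the set
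\[
\mathsf U_T:=\{1\}\cup\bigcup_{s\in T}U_{N(s)}
\]
contains an infinite subgroup of $\T$ if and only if $T$ is ill-founded.
\end{lemma}

\begin{proof}
Along an infinite chain the groups $U_{N(s)}$ increase strictly, and their union is an infinite group.

Conversely, let $H\subseteq\mathsf U_T$ be an infinite group. Its elements have squarefree orders, so infinitely many primes divide these orders. Hence $H$ has an element of order $\pi(t)$ for infinitely many $t$. For two such nodes $t\ne t'$, it has an element of order $\pi(t)\pi(t')$. This number divides $N(s)$ for some $s\in T$. So $t$ and $t'$ lie in $T$ and are comparable.
\end{proof}

\begin{proposition}[Measure-preserving Cantor family]\label{prop:cantor-mp}
There is a finite-query coding $(F_T)_{T\in\Tree}$ by $\mu$-preserving homeomorphisms of $2^\N$ with $E(F_T)=\mathsf U_T$.
\end{proposition}

\begin{proof}
Inside the block $[1^{l-1}0]$ fix $N(s_l)$ disjoint cylinders of equal length. If $s_l\in T$, let $F_T$ permute them cyclically by exchanging prefixes. Let $F_T$ fix all other points.

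The blocks are invariant and shrink to the fixed point $111\cdots$. So $F_T$ is a $\mu$-preserving homeomorphism that depends continuously on $T$. Its restriction to the $l$-th block determines, and is determined by, whether $s_l\in T$. Thus we have a finite-query coding.

An eigenfunction is nonzero on some block. On that block either $F_T=\id$, or $s_l\in T$ and $F_T^{N(s_l)}=\id$. Hence $E(F_T)\subseteq\mathsf U_T$. Conversely, if $s_l\in T$ and $\lambda\in U_{N(s_l)}$, the function equal to $\lambda^j$ on the $j$-th cylinder of the cycle and to $0$ elsewhere has eigenvalue $\lambda$.
\end{proof}

\subsection{Branches As Intersections Of Positive Measure}

\begin{definition}[Selection sets]\label{def:selection}
Reserve pairwise disjoint sets of coordinates of $2^\N$, one set of size $|t|$ for each node $t$. Let $D_t$ be the event that the coordinates reserved for $t$ are not all $0$. These clopen events are independent, and $\mu(D_t)=1-2^{-|t|}$. Put
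\[
A_l:=\bigcap_{t\preceq s_l}D_t .
\]
\end{definition}

\begin{lemma}[Selection lemma]\label{lem:selection}
Let $T\in\Tree$.
\begin{enumerate}
\item If $T$ is ill-founded, there is an infinite $L\subseteq\{l:s_l\in T\}$ with $\mu(\bigcap_{l\in L}A_l)>0$.
\item Let $L\subseteq\N$ be infinite. Suppose that, for each $y$ in a set of positive measure, all but finitely many $l\in L$ satisfy $s_l\in T$ and $y\in A_l$. Then $T$ is ill-founded.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take the indices of the nodes on an infinite branch. The intersection has measure $\prod_{k\ge1}(1-2^{-k})>0$.

(2) By countable additivity we may delete finitely many elements of $L$ so that $s_l\in T$ for all $l\in L$ and $\mu(\bigcap_{l\in L}A_l)>0$. Let $T'\subseteq T$ be the infinite tree of initial segments of these $s_l$. By independence,
\[
\prod_{t\in T'}(1-2^{-|t|})=\mu\Bigl(\bigcap_{l\in L}A_l\Bigr)>0.
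\]
So $T'$ has finitely many nodes of each length. K\"onig's lemma gives an infinite branch.
\end{proof}

\subsection{The Nonsingular Family}

On each fibre we build a tower over an adding machine. The tree decides which digits the machine skips.

\begin{definition}[Adding machine with skipped digits]
Put $N_l=l(l+1)/2$ and $Q_l=\{N_l-l+1,\dots,N_l\}$. The sets $Q_l$ partition $\N$. For $T\in\Tree$ and $y\in2^\N$, the set of \emph{active digits} is
\[
J(y):=\N\setminus\bigcup\{Q_l:s_l\in T,\ y\in A_l\}.
\]
Let $B=2^\N\times2^\N$. For $b=(y,u)\in B$ put
\[
n^+(b):=\min\{n\in J(y):u_n=0\},\qquad n^-(b):=\min\{n\in J(y):u_n=1\},
\]
with $\min\varnothing=\infty$. If $n^+(b)<\infty$, let $Sb$ be obtained by flipping the digits $u_i$ with $i\in J(y)$ and $i\le n^+(b)$. Finally, set
\[
r^\pm(b):=\frac12\Bigl(4^{n^\pm(b)}-\sum_{i\in J(y),\ i<n^\pm(b)}4^i\Bigr),
\]
with $r^\pm(b)=\infty$ if $n^\pm(b)=\infty$.
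\end{definition}

The map $S$ adds $1$ to the binary number formed by the active digits. It is a bijection from $\{n^+<\infty\}$ onto $\{n^-<\infty\}$ and preserves $\mu\otimes\mu$. When finite, $r^\pm$ is an integer and $r^\pm>4^{n^\pm}/3>n^\pm$. If $Sb=(y,u')$, then $n^-(Sb)=n^+(b)$, and
\begin{equation}\label{eq:roof}
r^-(Sb)=r^+(b),\qquad 2r^+(b)=\sum_n4^n(u_n'-u_n).
\end{equation}

\begin{definition}[Compactified tower]
Let $Z=(B\times\Z)\cup\{\infty\}$ be the one-point compactification of $B\times\Z$. It is a Cantor space. We call $B\times\{k\}$ level $k$, and put
\[
C:=\{(b,k):-r^-(b)\le k<r^+(b)\}.
\]
Let $\Phi_T$ be the identity outside $C$, and for $(b,k)\in C$ set
\[
\Phi_T(b,k):=\begin{cases}(b,k+1),&k<r^+(b)-1,\\(Sb,-k-1),&k=r^+(b)-1.\end{cases}
\]
Given $\delta>0$, let $\nu$ be the probability measure on $Z$ with $\nu(\{\infty\})=0$ that equals $w_k\,\mu\otimes\mu$ on level $k$, where $w_k$ is proportional to $e^{-\delta|k+1/2|}$.
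\end{definition}

\begin{lemma}[Regularity of the tower]\label{lem:tower}
The family $(\Phi_T)_{T\in\Tree}$ is a finite-query coding by recurrent homeomorphisms of $(Z,\nu)$, and $e^{-\delta}\nu\le(\Phi_T)_\#\nu\le e^{\delta}\nu$.
\end{lemma}

\begin{proof}
By \eqref{eq:roof}, $\Phi_T$ maps the top points of the columns of $C$ bijectively onto the bottom points. It moves all other points of $C$ up one level. So it is a bijection.

If $n^+(b)>|k|+1$, then $k<r^+(b)-1$. If $n^-(b)>|k|+1$, then $-r^-(b)<k$. Hence the rule applied at $(b,k)$, including the set of flipped digits, is determined by $u_1,\dots,u_{|k|+1}$ and $J(y)\cap[1,|k|+1]$. These data involve finitely many digits of $b$ and finitely many nodes. So on each level $\Phi_T$ is continuous and depends on finitely many nodes of $T$.

Moreover $|k|$ changes by at most $1$. This gives continuity at $\infty$, and also continuity of $T\mapsto\Phi_T$ in the uniform metric. By compactness, $\Phi_T$ is a homeomorphism.

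Level $0$ lies in $C$, and the first return map to it is $S$. The point $y=111\cdots$ lies in every $A_l$. Over this point, the digits that $S$ changes for at least one $u$ are exactly those outside $\bigcup_{s_l\in T}Q_l$. So $\Phi_T$ determines $T$.

The map $\Phi_T$ preserves the product of $\mu\otimes\mu$ with counting measure. It sends level $k$ into the levels $k$, $k+1$ and $-k-1$. Since $w_{-k-1}=w_k$ and $e^{-\delta}\le w_{k+1}/w_k\le e^\delta$, the density bounds follow.

The nodes of length one give infinitely many independent sets $A_l$ of measure $1/2$. Hence $J(y)$ is infinite for a.e.\ $y$. So $r^\pm<\infty$ a.e., and $S$ is an automorphism of $(B,\mu\otimes\mu)$. Almost every orbit in $C$ runs through the whole columns over $Sb,S^2b,\dots$. Poincar\'e recurrence for $S$ therefore gives recurrence of $\Phi_T$ on $C$. All other points are fixed.
\end{proof}

\begin{lemma}[Eigenvalues of the tower]\label{lem:tower-eig}
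If $T$ is well-founded, then $E(\Phi_T)=\bigcup_nU_{2^n}$. If $T$ is ill-founded, then $E(\Phi_T)$ has the cardinality of the continuum.
\end{lemma}

\begin{proof}
\textbf{Step 1: dyadic roots of unity.}
For $\lambda\in\bigcup_nU_{2^n}$ define
\[
f_\lambda(y,u,k):=\One_C(y,u,k)\,\lambda^k\prod_{n\in J(y)}\lambda^{4^nu_n}.
\]
Only finitely many factors differ from $1$. By \eqref{eq:roof}, with $r=r^+(b)<\infty$,
\[
f_\lambda(Sb,-r)=\lambda^{-r}\lambda^{2r}f_\lambda(b,0)=\lambda f_\lambda(b,r-1).
\]
At all other points the equation $f_\lambda\circ\Phi_T=\lambda f_\lambda$ is immediate. So $\lambda\in E(\Phi_T)$.

\medskip\noindent\textbf{Step 2: a branch gives continuum many eigenvalues.}
Take $L$ from Lemma~\ref{lem:selection}(1), and put $Y_0=\bigcap_{l\in L}A_l$ and $\lambda_l=\ee(4^{-N_l})$. For $y\in Y_0$ and $l\in L$, every active digit $n\le N_l$ satisfies $n\le N_l-l$. Therefore
\[
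|f_{\lambda_l}(y,u,0)-1|\le2\pi\sum_{n\le N_l-l}4^{n-N_l}\le\tfrac{8\pi}3\,4^{-l}.
\]
Lemma~\ref{lem:product} applies to $(f_{\lambda_l})_{l\in L}$.

\medskip\noindent\textbf{Step 3: any other eigenvalue gives a branch.}
Let $f\ne0$ be a bounded eigenfunction whose eigenvalue $\lambda=\ee(\tau)$ is not a dyadic root of unity. Since $\lambda\ne1$, $f$ vanishes a.e.\ outside $C$. On $C$ we have $f(b,k)=\lambda^k\varphi(b)$ a.e., where $\varphi=f(\cdot,0)$. Thus $\varphi\ne0$, and $\varphi\circ S=\lambda^{2r^+}\varphi$ a.e.

Let $\iota_n$ flip the digit $u_n$. If $n\in J(y)$ and $u_n=0$, then $(y,\iota_nu)=S^j(y,u)$ with $j=2^{|J(y)\cap[1,n)|}$. By \eqref{eq:roof}, the values of $2r^+$ along these $j$ steps add up to $4^n$. So $\varphi(y,\iota_nu)=\lambda^{4^n}\varphi(y,u)$ for almost all such $(y,u)$. It follows that, for a.e.\ $y$ and all $n\in J(y)$,
\begin{equation}\label{eq:flip}
\|\varphi(y,\iota_n\,\cdot)-\varphi(y,\cdot)\|_{L^1(\mu)}=|\lambda^{4^n}-1|\,\|\varphi(y,\cdot)\|_{L^1(\mu)}.
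\end{equation}
The left side tends to $0$ as $n\to\infty$, because functions of finitely many digits are dense in $L^1(\mu)$.

The numbers $\|4^n\tau\|$ are nonzero, and $\|4^{n+1}\tau\|=4\|4^n\tau\|$ whenever $\|4^n\tau\|<1/8$. Hence the set $H=\{n:\|4^n\tau\|\ge1/8\}$ is infinite. It does not depend on $y$. By \eqref{eq:flip}, $H\cap J(y)$ is finite for a.e.\ $y$ with $\varphi(y,\cdot)\neq0$, and these $y$ form a set of positive measure. So $L=\{l:Q_l\cap H\ne\varnothing\}$ satisfies the hypothesis of Lemma~\ref{lem:selection}(2), and $T$ is ill-founded.
\end{proof}

A standard back-and-forth argument moves the family to the Bernoulli space.

\begin{lemma}[Change of Cantor measure]\label{lem:change}
Let $\nu$ be a nonatomic probability measure of full support on a Cantor space $Z$, and let $\delta>0$. There is a homeomorphism $h:Z\to2^\N$ with $e^{-\delta}\mu\le h_\#\nu\le e^\delta\mu$.
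\end{lemma}

\begin{proof}
In either space, a nonempty clopen set splits into finitely many clopen sets of arbitrarily small positive measure. By grouping these, we can split it in any given positive proportions, up to an arbitrarily small multiplicative error.

Starting from the trivial partitions, we build refining clopen partitions of the two spaces with paired cells. At an odd step $n$, split each cell of $Z$ into nonempty clopen sets of diameter less than $1/n$. Then split its partner in the same proportions, up to factors in $[e^{-\delta2^{-n}},e^{\delta2^{-n}}]$. At even steps exchange the roles of the spaces.

The pairings define a homeomorphism $h$. The measures of paired cells differ by a factor in $[e^{-\delta},e^\delta]$. This bound passes to clopen sets and then to Borel sets.
\end{proof}

\begin{theorem}[Almost measure-preserving Cantor family]\label{thm:cantor}
For every $\varepsilon>0$ there is a finite-query coding $(F_T)_{T\in\Tree}$ by recurrent homeomorphisms of $(2^\N,\mu)$ with $e^{-\varepsilon}\le\rho_{F_T}\le e^\varepsilon$, such that $E(F_T)=\bigcup_nU_{2^n}$ if $T$ is well-founded, and $E(F_T)$ has the cardinality of the continuum otherwise.
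\end{theorem}

\begin{proof}
Take $\delta=\varepsilon/3$ and $F_T=h\circ\Phi_T\circ h^{-1}$, with $h$ from Lemma~\ref{lem:change}. Then
\[
(F_T)_\#\mu\le e^\delta h_\#(\Phi_T)_\#\nu\le e^{2\delta}h_\#\nu\le e^{3\delta}\mu,
\]
and the lower bound is analogous. The map $h$ does not depend on $T$ and preserves null sets in both directions. So the other claims follow from Lemmas~\ref{lem:tower} and~\ref{lem:tower-eig}.
\end{proof}

\section{Tree Families Of Smooth Diffeomorphisms}\label{sec:smooth}

Let $M$ be a closed smooth manifold of dimension $d\ge2$, let $\omega$ be a probability measure with smooth positive density, and let $\mathcal U$ be a neighbourhood of the identity in $\mathrm{Diff}^\infty(M)$.

There are local coordinates in which $\omega$ is Lebesgue measure. A small solid of revolution in such a chart gives an open subset of $M$ of the form
\[
V=\R^{d-1}\times\Sone,\qquad d\omega=a(y)\,dy\,dx,
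\]
with $a$ smooth and positive. Compactly supported diffeomorphisms of $V$ are extended to $M$ by the identity.

All maps below preserve the fibres $\{y\}\times\Sone$. We write $d_r$ for the $C^r$ distance in these coordinates, and put $Y=[0,1]^{d-1}$ and $R_\beta(y,x)=(y,x+\beta)$. Measures of subsets of $\R^{d-1}$ and $\Sone$ are Lebesgue measures.

\subsection{The Volume-Preserving Family}

We use twist maps, which also underlie the eigenvalue lower bound of \cite{CMS24}.

\begin{lemma}[Eigenvalues of a twist]\label{lem:twist}
Let $Y'\subseteq\R^{d-1}$ have positive measure and let $\varphi:Y'\to\R$ be measurable. The $L^\infty$ eigenvalues of $(y,x)\mapsto(y,x+\varphi(y))$ on $Y'\times\Sone$ are $1$ and the numbers $\ee(kv)$, where $k\in\Z$ and $\{\varphi=v\}$ has positive measure.
\end{lemma}

\begin{proof}
The function $\One_{\{\varphi=v\}}(y)\ee(kx)$ has eigenvalue $\ee(kv)$. Conversely, the Fourier coefficients in $x$ of an eigenfunction satisfy $f_k(y)\bigl(\ee(k\varphi(y))-\lambda\bigr)=0$ a.e. If $\lambda\ne1$, then $\ee(k\varphi)=\lambda$ on a set of positive measure for some $k\ne0$. On that set $\varphi$ takes countably many values, so one of its level sets there has positive measure.
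\end{proof}

\begin{proposition}[Volume-preserving family]\label{prop:smooth-mp}
For a suitable choice of the primes in Lemma~\ref{lem:primes}, there is a $C^\infty$-continuous finite-query coding $(F_T)_{T\in\Tree}$ by volume-preserving diffeomorphisms in $\mathcal U$ with $E(F_T)=\mathsf U_T$.
\end{proposition}

\begin{proof}
Choose smooth $\psi_l:\R^{d-1}\to[0,1]$ with pairwise disjoint supports in $Y$, such that $\psi_l=1$ on a ball and $\{\psi_l=v\}$ is null for $0<v<1$. Given $r\in\N$ and $\varepsilon>0$, choose distinct primes $\pi(s_l)\ge2^l\varepsilon^{-1}\|\psi_l\|_{C^{r+l}}$, and put
\[
F_T(y,x):=\Bigl(y,\ x+\sum_{s_l\in T}\frac{\psi_l(y)}{N(s_l)}\Bigr).
\]
The series converges in $C^\infty$, uniformly in $T$, and its $C^r$ norm is at most $\varepsilon$. So $F_T\in\mathcal U$ for suitable $r$ and $\varepsilon$, and $F_T$ preserves $\omega$. Each value of $F_T$ depends on at most one node, and a fibre with $\psi_l(y)=1$ shows whether $s_l\in T$. Lemma~\ref{lem:twist} gives the eigenvalues.
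\end{proof}

\subsection{Localized Conjugations}

In the usual conjugation method, each new conjugacy commutes with a rational rotation. We place its pieces along an orbit of the final irrational rotation instead. It then commutes with that rotation exactly, except on one thin strip.

\begin{definition}[Pinching map]\label{def:pinch}
Let $0<\kappa\le1/16$. Fix an increasing $C^\infty$ diffeomorphism $\gamma_\kappa$ of $[0,1]$ that is the identity outside $[\kappa,1-\kappa]$ and maps $[2\kappa,1-2\kappa]$ into $[\frac12-\kappa,\frac12+\kappa]$. Let $p/q$ be a reduced fraction with $q\ge2$. Define $v\in C^\infty(\Sone)$ by
\[
v(t/q):=(\gamma_\kappa(t)-t)/q\qquad(0\le t\le1),
\]
and $v=0$ elsewhere. For a smooth cutoff $c:\R^{d-1}\to[0,1]$ supported in $Y$, and for $|\beta-p/q|\le\kappa/(2q^2)$, put
\[
g(y,x):=\Bigl(y,\ x+c(y)\sum_{j=0}^{q-1}v(x-j\beta)\Bigr).
\]
\end{definition}

\begin{lemma}[Properties of the pinching map]\label{lem:pinch}
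The map $g$ is a diffeomorphism, preserves the orientation of the fibres, and moves points by at most $1/q$. Both $g$ and $g^{-1}$ are jointly smooth in $(\beta,y,x)$. Moreover:
\begin{enumerate}
\item If $\beta=p/q$, then $g$ commutes with $R_\beta$.
\item The map $g$ fixes every point with $x=-\beta$, and $g^{-1}R_\beta g=R_\beta$ outside the strip $\{-\beta<x<-\beta+1/q\}$.
\item If $c(y)=1$, then $g(y,x)=(y,x')$ satisfies $\|qx'-\frac12\|\le2\kappa$ for all $x$ outside a set of measure $4\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The support of $v$ lies in the arc $I=[\kappa/q,(1-\kappa)/q]$. For $|j|\le q$, the point $j\beta$ is within $\kappa/(2q)$ of $jp/q$. So the arcs $I+j\beta$, $0\le j<q$, lie in different open cells of the grid $q^{-1}\Z$. On each of them the fibre map is a rescaled copy of $(1-c(y))\,\id+c(y)\gamma_\kappa$, which has positive derivative. Elsewhere it is the identity. With the implicit function theorem this proves the initial claims.

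Put $w(x)=\sum_{j<q}v(x-j\beta)$ and $\eta=q\beta-p$, so that $|\eta|\le\kappa/(2q)$. The sum telescopes:
\[
w(x+\beta)-w(x)=v(x+\beta)-v(x+\beta-\eta).
\]
This vanishes identically if $\eta=0$. In general it vanishes unless $x+\beta$ lies in $I\cup(I+\eta)\subseteq(0,1/q)$. Wherever it vanishes, $gR_\beta=R_\beta g$. Also $w(-\beta)=\sum_{j=1}^qv(-j\beta)=0$, since each $-j\beta$ is within $\kappa/(2q)$ of the grid. This proves (1) and (2).

For (3), the points $x=j\beta+t/q$ with $0\le j<q$ and $t\in[2\kappa,1-2\kappa]$ fill a set of measure $1-4\kappa$. For them $qx'\equiv j\eta+\gamma_\kappa(t)\pmod1$, and $|j\eta|\le\kappa/2$.
\end{proof}

The next lemma recognizes the multiples of a number from finite sets of test times. Characterizations of this kind are studied in \cite{BDS01}; we prove the form we need.

\begin{lemma}[Test times]\label{lem:test}
Let $\alpha\in\R$, and let $\alpha_n=p_n/q_n$ be reduced fractions with $q_{n+1}\ge2q_n$ and $|\alpha-\alpha_n|\le1/(32q_n^2)$. Put
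\[
W_n:=\{j\in\Z:0\le j\le q_{n+1},\ \|j\alpha_{n+1}\|\le1/q_n\}.
\]
If $\tau\in\R$ satisfies $\max_{j\in W_n}\|j\tau\|\le1/16$ for all large $n$, then $\tau\in\Z\alpha+\Z$.
\end{lemma}

\begin{proof}
Fix a large $n$ and write $q=q_{n+1}$. Since $q\in W_n$ and $p_{n+1}$ is invertible modulo $q$, there is an integer $k_n$ with
\[
\tau\equiv k_n\alpha_{n+1}+\zeta\pmod 1,\qquad|k_n|\le q/2,\qquad|\zeta|\le1/(16q).
\]
For each integer $0\le i\le q/q_n$ there is $j\in W_n$ with $j\alpha_{n+1}\equiv i/q\pmod1$. Hence $u=|k_n|/q$ satisfies
\[
\|iu\|\le\|j\tau\|+|j\zeta|\le1/8 .
\]
The case $i=1$ gives $u\le1/8$. By induction $iu\le1/8$ for all these $i$, because $(i-1)u\le1/8$ implies $iu\le1/4$ and so $iu=\|iu\|$. Taking $i=\lfloor q/q_n\rfloor\ge q/(2q_n)$ yields $|k_n|\le q_n/4$. Consequently
\[
\|\tau-k_n\alpha\|\le|\zeta|+|k_n|\,|\alpha-\alpha_{n+1}|\le1/(8q_{n+1}).
\]

Now $k=k_{n+1}-k_n$ satisfies $|k|\le q_{n+1}/2$ and
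\[
\|k\alpha_{n+1}\|\le\frac1{8q_{n+1}}+\frac1{8q_{n+2}}+\frac1{64q_{n+1}}<\frac1{q_{n+1}}.
\]
So $q_{n+1}$ divides $k$, and $k=0$. Thus $k_n$ is eventually constant, and $\|\tau-k_n\alpha\|\to0$ finishes the proof.
\end{proof}

\begin{theorem}[Smooth recurrent family]\label{thm:smooth}
There are an irrational $\alpha$ and a $C^\infty$-continuous finite-query coding $(F_T)_{T\in\Tree}$ by recurrent diffeomorphisms in $\mathcal U$, such that $E(F_T)=\{\ee(k\alpha):k\in\Z\}$ if $T$ is well-founded, and $E(F_T)$ has the cardinality of the continuum otherwise.
\end{theorem}

\begin{proof}
\textbf{Step 1: cutoffs.}
Regard the sets $A_n$ of Definition~\ref{def:selection} as subsets of $Y$, through the binary digits of the first coordinate. They are finite unions of boxes up to null sets, and Lemma~\ref{lem:selection} holds for Lebesgue measure on $Y$.

Fix distinct interior points $y_n$ of $Y$ that converge to a boundary point. Choose smooth $c_n:\R^{d-1}\to[0,1]$, supported in $Y$, such that $c_n(y_n)=1$, $c_n(y_k)=0$ for $k\ne n$, and $\{c_n\ne\One_{A_n}\}$ has measure at most $2^{-n}$. By the Borel--Cantelli lemma, for a.e.\ $y$,
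\begin{equation}\label{eq:cutoff}
c_n(y)=\One_{A_n}(y)\quad\text{for all large }n.
\end{equation}

\medskip\noindent\textbf{Step 2: choice of parameters.}
Fix $r\in\N$ and $0<\varepsilon\le1$. We choose reduced fractions $\alpha_n=p_n/q_n$, numbers $\kappa_n$, and nondegenerate compact intervals $[0,\varepsilon]=I_0\supseteq I_1\supseteq\cdots$. None of them will depend on the tree.

For $\beta\in I_n$ and $T\in\Tree$, let $g_n$ be the pinching map with data $(\kappa_n,\alpha_n,c_n,\beta)$ if $s_n\in T$, and the identity otherwise. Put
\[
G_0:=\id,\qquad G_n:=g_n\circ\cdots\circ g_1,\qquad\Psi_n:=G_n^{-1}R_\beta G_n.
\]
For fixed $n$, varying $T$ gives only finitely many families of such maps, each jointly smooth in $(\beta,y,x)$. All $G_n$ are the identity outside the compact set $Y\times\Sone$. So the following choices can be made uniformly in $T$ and $\beta$.

Put $q_0=1$, and suppose stage $n-1$ is complete. Let $M_n\ge1$ bound the $x$-derivative of $G_{n-1}^{-1}$ for all $T$ and $\beta\in I_{n-1}$. Put $\kappa_n=2^{-n-3}/M_n$. Choose $\alpha_n$ in the interior of $I_{n-1}$ with $q_n$ so large that
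\begin{gather}
q_n\ge2^nM_nq_{n-1},\label{eq:a}\\
d_1(G_{n-1}^{-1}R_tG_{n-1},\id)\le2^{-n}\qquad(\|t\|\le2/q_n,\ \beta\in I_{n-1}).\label{eq:b}
\end{gather}
By Lemma~\ref{lem:pinch}(1), $\Psi_n=\Psi_{n-1}$ when $\beta=\alpha_n$. So we can choose $I_n\subseteq I_{n-1}$, centred at $\alpha_n$, so short that for all $\beta\in I_n$
\begin{gather}
|\beta-\alpha_n|\le\kappa_n/(2q_n^2),\label{eq:c}\\
d_{r+n}(\Psi_n^j,\Psi_{n-1}^j)\le\varepsilon2^{-n}\qquad(|j|\le q_n).\label{eq:d}
\end{gather}

Let $\alpha$ be the common point of the $I_n$, and from now on take $\beta=\alpha$. By \eqref{eq:a} and \eqref{eq:c}, the hypotheses of Lemma~\ref{lem:test} hold. The number $\alpha$ is irrational, since a rational with denominator $b<q_n$ has distance at least $1/(bq_n)$ from $\alpha_n$.

\medskip\noindent\textbf{Step 3: the limit map.}
By \eqref{eq:d} with $j=\pm1$, the maps $\Psi_n$ and their inverses converge in $C^\infty$, uniformly in $T$. The limit $\Psi_T$ is a diffeomorphism of $V$. It depends $C^\infty$-continuously on $T$, equals $R_\alpha$ outside $Y\times\Sone$, and satisfies $d_r(\Psi_T,R_\alpha)\le\varepsilon$ and
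\begin{equation}\label{eq:e}
d_1(\Psi_T^j,\Psi_n^j)\le2^{-n}\qquad(|j|\le q_{n+1}).
\end{equation}

Let $\theta_n$ be the $\Sone$-component of $G_n$. Since $g_k$ moves points by at most $1/q_k$, \eqref{eq:a} shows that $\theta_n$ converges uniformly to some $\theta$. From $G_n\Psi_n=R_\alpha G_n$ we get
\begin{equation}\label{eq:theta}
\theta\circ\Psi_T=\theta+\alpha,\qquad\|\theta(y,x)-\theta_n(y,x)\|\le2^{-n}/q_n.
\end{equation}

Fix, independently of $r$ and $\varepsilon$, a smooth compactly supported $\chi:\R^{d-1}\to[0,1]$ such that $\chi=1$ near $Y$ and $\{\chi=v\}$ is null for $0<v<1$. Define
\[
F_T(y,x):=\begin{cases}\Psi_T(y,x),&y\in Y,\\(y,x+\alpha\chi(y)),&y\notin Y.\end{cases}
\]
This is a smooth diffeomorphism supported in a fixed compact subset of $V$. Since $0\le\alpha\le\varepsilon$, it lies in $\mathcal U$ for all $T$, once $r$ is large and $\varepsilon$ is small.

\medskip\noindent\textbf{Step 4: the family is a finite-query coding.}
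We have $\Psi_n=G_{n-1}^{-1}(g_n^{-1}R_\alpha g_n)G_{n-1}$. By Lemma~\ref{lem:pinch}(2), $\Psi_n=\Psi_{n-1}$ outside the preimage under $G_{n-1}$ of the strip $\{-\alpha<x<-\alpha+1/q_n\}$. The map $G_{n-1}$ fixes the points with $x=-\alpha$ and preserves the orientation of the fibres, and $M_n/q_n\le2^{-n}$. So this preimage lies in
\[
\{-\alpha<x<-\alpha+2^{-n}\}.
\]
These open strips do not depend on $T$, and each point lies in only finitely many of them. Hence $\Psi_T(y,x)=\Psi_n(y,x)$ for an $n$ that depends only on $x$. This value depends only on $T\cap\{s_1,\dots,s_n\}$.

On the fibre over $y_n$, the map $F_T$ equals $R_\alpha$ if $s_n\notin T$, and $g_n^{-1}R_\alpha g_n$ if $s_n\in T$. These two maps differ. Indeed, a circle homeomorphism that commutes with an irrational rotation is a rotation, whereas on this fibre the pinching map has a fixed point and is not the identity. So $T\mapsto F_T$ is injective.

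\medskip\noindent\textbf{Step 5: recurrence.}
We use the following fact on $\Sone$ and on $Y\times\Sone$: if diffeomorphisms $h_n$ tend to the identity in $C^1$, then $f\circ h_n\to f$ in $L^1$ for every $f\in L^1$. It is clear for continuous $f$, and extends by density because the Jacobians tend to $1$ uniformly.

Since $\|q_n\alpha\|\le2/q_n$, \eqref{eq:b} and \eqref{eq:e} give $\Psi_T^{q_n}\to\id$ in $C^1$. Let $H$ be the set of points of a Borel subset of $Y\times\Sone$ that never return to that subset. Then $\One_H\circ\Psi_T^{q_n}$ vanishes on $H$ and tends to $\One_H$ in $L^1$. So $H$ is null. On the complement of $Y\times\Sone$, the map $F_T$ preserves $\omega$, and Poincar\'e recurrence applies.

\medskip\noindent\textbf{Step 6: a branch gives continuum many eigenvalues.}
By \eqref{eq:theta}, the function $\ee(k\theta)\One_{Y\times\Sone}$ has eigenvalue $\ee(k\alpha)$, for every tree and every $k\in\Z$.

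Let $T$ be ill-founded. Take $L$ from Lemma~\ref{lem:selection}(1) and put $Y_0=\bigcap_{n\in L}A_n$. By \eqref{eq:cutoff}, a.e.\ $y\in Y_0$ has $c_n(y)=1$ for all large $n\in L$. For such $y$ and $n$, Lemma~\ref{lem:pinch}(3) and \eqref{eq:theta} give
\[
\|q_n\theta(y,x)-\tfrac12\|\le2\kappa_n+2^{-n}
\]
outside a set of $x$ of measure at most $4\kappa_nM_n\le2^{-n}$. By the Borel--Cantelli lemma, the eigenfunctions $f_n=-\ee(q_n\theta)\One_{Y\times\Sone}$ satisfy $\sum_{n\in L}|f_n-1|<\infty$ a.e.\ on $Y_0\times\Sone$. Their eigenvalues $\ee(q_n\alpha)$ differ from $1$ and tend to $1$. Lemma~\ref{lem:product} applies.

\medskip\noindent\textbf{Step 7: any other eigenvalue gives a branch.}
Let $f\ne0$ be a bounded eigenfunction with eigenvalue $\ee(\tau)$, where $\tau\notin\Z\alpha+\Z$. By Lemma~\ref{lem:twist}, $f$ vanishes a.e.\ outside $Y\times\Sone$. By Fubini's theorem, there is a set $Y_1\subseteq Y$ of positive measure such that, for $y\in Y_1$, the function $f(y,\cdot)$ is a nonzero eigenfunction of the fibre map with eigenvalue $\ee(\tau)$.

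By Lemma~\ref{lem:test}, there are an infinite $L\subseteq\N$ and times $j_n\in W_n$, $n\in L$, with $\|j_n\tau\|>1/16$. These do not depend on $y$. By \eqref{eq:c},
\[
\|j_n\alpha\|\le1/q_n+1/q_{n+1}\le2/q_n.
\]

Fix $y\in Y_1$, and suppose that $g_n$ is the identity on the fibre over $y$ for some $n\in L$. On that fibre $\Psi_n^{j_n}=G_{n-1}^{-1}R_{j_n\alpha}G_{n-1}$. By \eqref{eq:b} and \eqref{eq:e}, the restriction of $\Psi_T^{j_n}$ to the fibre is within $2^{1-n}$ of the identity in $C^1$. If this happened for infinitely many $n\in L$, the fact in Step~5 would give $\ee(j_n\tau)f(y,\cdot)\to f(y,\cdot)$ in $L^1$ along those $n$. This contradicts $\|j_n\tau\|>1/16$.

So for each $y\in Y_1$, all but finitely many $n\in L$ satisfy $s_n\in T$ and $c_n(y)\ne0$. By \eqref{eq:cutoff} and Lemma~\ref{lem:selection}(2), $T$ is ill-founded.
\end{proof}

\section{Universal Point-Spectral Calibration}

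Fix $\varepsilon>0$, and let $(M,\omega)$ and $\mathcal U$ be as in Section~\ref{sec:smooth}; in particular $\dim M\ge2$. We consider four settings.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
\hline
 & Space & Input class $\Omega$ & Question $\Theta$\\
\hline
(a) & $(2^\N,\mu)$ & measure-preserving homeomorphisms & $\Tgrp$\\
(b) & $(2^\N,\mu)$ & recurrent homeomorphisms, $e^{-\varepsilon}\le\rho_F\le e^\varepsilon$ & $\Tirr$ or $\Tunc$\\
(c) & $(M,\omega)$ & volume-preserving diffeomorphisms in $\mathcal U$ & $\Tgrp$\\
(d) & $(M,\omega)$ & recurrent diffeomorphisms in $\mathcal U$ & $\Tunc$\\
\hline
\end{tabular}
\end{center}
By Lemma~\ref{lem:p}, in all four settings $E(F)$ is the entire point spectrum of $\K_F$ on every $L^p$, $1\le p\le\infty$.

\begin{theorem}[Universality of one point-spectral question]\label{thm:universal}
In each of the settings \textup{(a)--(d)}, the following are equivalent for a set $A\subseteq2^\N$.
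\begin{enumerate}
\item $A$ is analytic.
\item There is a finite-query coding $(F_z)_{z\in2^\N}$ with values in $\Omega$ such that
\[
z\in A\quad\Longleftrightarrow\quad\Theta(F_z)=1.
\]
\end{enumerate}
In \textup{(c)} and \textup{(d)} the coding can be chosen $C^\infty$-continuous.
\end{theorem}

\begin{proof}
Codings are continuous, so (2) implies (1) by Proposition~\ref{prop:analytic}.

Let $A$ be analytic. The ill-founded trees form a complete analytic set \cite[Thm.~27.1]{Kec95}. So there is a continuous map $z\mapsto T'_z\in\Tree$ such that $T'_z$ is ill-founded exactly when $z\in A$. Form $T_z$ by replacing the first entry $k$ of every node of $T'_z$ by $2k-1$, and then adding the one-term node $(2i)$ whenever $z_i=1$. The map $z\mapsto T_z$ is continuous and injective, and $T_z$ is ill-founded exactly when $z\in A$.

In each setting we have a finite-query coding $T\mapsto F_T\in\Omega$ such that $\Theta(F_T)=1$ exactly when $T$ is ill-founded. For (a) and (c) this is Lemma~\ref{lem:primes} with Propositions~\ref{prop:cantor-mp} and~\ref{prop:smooth-mp}. For (b) it is Theorem~\ref{thm:cantor}, since there are only countably many roots of unity. For (d) it is Theorem~\ref{thm:smooth}. The composition $z\mapsto F_{T_z}$ is the required coding.
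\end{proof}

\begin{theorem}[Every countable height, and no height]\label{thm:heights}
In each of the settings \textup{(a)--(d)} the following hold.
\begin{enumerate}
\item For every countable ordinal $\xi$ there is a compact family in $\Omega$ on which $\Theta$ has exact height $\xi$.
\item There is a compact family in $\Omega$ on which $\Theta$ has no countable height. The same is then true on every class of nonsingular maps that contains this family, and in particular $\mathrm{SCI}_G=\infty$ there.
\item The set $\{F\in\NS:\Theta(F)=1\}$ is complete analytic in $C(\X,\X)$. In \textup{(c)} and \textup{(d)}, its intersection with $\mathrm{Diff}^\infty(M)$ is complete analytic for the $C^\infty$ topology.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For $\xi=0$ take $A$ clopen. For $\xi\ge1$ take $A\in\boldsymbol\Sigma^0_\xi\setminus\boldsymbol\Pi^0_\xi$; such a set exists by \cite[Thm.~22.4]{Kec95}. Then $A\in\boldsymbol\Delta^0_{\xi+1}$. For $\zeta<\xi$ we have $\boldsymbol\Delta^0_{\zeta+1}\subseteq\boldsymbol\Pi^0_\xi$, so $A\notin\boldsymbol\Delta^0_{\zeta+1}$. Now apply Theorem~\ref{thm:universal} and Proposition~\ref{prop:transport}.

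(2) Apply the same two results to an analytic non-Borel set $A$. A tower on a larger class would restrict to a tower on this family.

(3) The sets are analytic by Proposition~\ref{prop:analytic}. By Theorem~\ref{thm:universal}, every analytic subset of $2^\N$ reduces to them continuously.
\end{proof}

\begin{remark}[Comparison with labelled calibration]
Identify $2^\N$ with the space of infinite binary matrices, and let $A$ be the set defined by $m$ alternating quantifiers in \cite[Def.~6.10]{Sor26a}. Setting (a) then gives the finite-query equivalence and the exact height $m$ of \cite[Prop.~6.12, Thm.~6.13]{Sor26a}, again with measure-preserving Cantor homeomorphisms. There the family is fixed and the question changes with $m$. Here the question is fixed and the family changes, which is why we also obtain a lower bound for that question on the whole class.

The tagged problem of \cite[Thm.~6.15]{Sor26a} is the pointwise limit of its truncations to tags at most $m$, each of which has finite height. Its exact height is therefore the first infinite ordinal. Theorem~\ref{thm:heights} reaches all later countable ordinals and the non-Borel case, without a tag.
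\end{remark}

\section{Outlook And Further Directions}

Whether a given unimodular number is a Koopman eigenvalue is a Borel question for all continuous nonsingular maps. Whether the point spectrum is countable is not Borel even for smooth surface diffeomorphisms, and no countable iteration of limits decides it from point evaluations. For $\Tirr$ on the Cantor space the change is abrupt. Coded measure-preserving families have height at most three, while every positive tolerance in the density allows all countable heights and non-Borel behaviour.

Two questions remain. First, all maps in Theorem~\ref{thm:smooth} have the eigenvalue $\ee(\alpha)$, so we have not shown that $\Tirr$ is non-Borel on diffeomorphisms. By Proposition~\ref{prop:analytic}, the negative instances of such a construction would have to carry infinitely many different roots of unity between them. Second, our smooth codings rely on cutoff functions, and we do not know whether $\Tunc$ is non-Borel on real-analytic diffeomorphisms.

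\begin{thebibliography}{BCHNS15}

\bibitem[Aar83]{Aar83} J.~Aaronson. The eigenvalues of non-singular transformations. \emph{Israel J. Math.} 45 (1983), 297--312.

\bibitem[ADKL26]{ADKL26} J.~Aaronson, A.~I. Danilenko, J.~Ku{\l}aga-Przymus and M.~Lema\'nczyk. Unveiling universality, enclosedness, and orthogonality in dynamics. arXiv:2604.21392.

\bibitem[AK70]{AK70} D.~V. Anosov and A.~B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. \emph{Trans. Moscow Math. Soc.} 23 (1970), 1--35.

\bibitem[BCHNS15]{BCHNS15} J.~Ben-Artzi, M.~J. Colbrook, A.~C. Hansen, O.~Nevanlinna and M.~Seidel. Computing spectra: on the Solvability Complexity Index hierarchy and towers of algorithms. arXiv:1508.03280.

\bibitem[BDS01]{BDS01} A.~B\'ir\'o, J.-M. Deshouillers and V.~T. S\'os. Good approximation and characterization of subgroups of $\R/\Z$. \emph{Studia Sci. Math. Hungar.} 38 (2001), 97--113.

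\bibitem[BF96]{BF96} F.~Beleznay and M.~Foreman. The complexity of the collection of measure-distal transformations. \emph{Ergodic Theory Dynam. Systems} 16 (1996), 929--962.

\bibitem[CC26]{CC26} M.~J. Colbrook and G.~Coote. Sharp computational bounds for spectral types of Schr\"odinger operators. arXiv:2609.08945.

\bibitem[CMS24]{CMS24} M.~J. Colbrook, I.~Mezi\'c and A.~Stepanenko. Adversarial dynamical systems characterize when data-driven learning succeeds or fails. arXiv:2407.06312.

\bibitem[DS08]{DS08} A.~I. Danilenko and C.~E. Silva. Ergodic theory: nonsingular transformations. arXiv:0803.2424.

\bibitem[FW22]{FW22} M.~Foreman and B.~Weiss. Measure preserving diffeomorphisms of the torus are unclassifiable. \emph{J. Eur. Math. Soc.} 24 (2022), 2605--2690.

\bibitem[Han11]{Han11} A.~C. Hansen. On the Solvability Complexity Index, the $n$-pseudospectrum and approximations of spectra of operators. \emph{J. Amer. Math. Soc.} 24 (2011), 81--124.

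\bibitem[HMP91]{HMP91} B.~Host, J.-F. M\'ela and F.~Parreau. Non singular transformations and spectral analysis of measures. \emph{Bull. Soc. Math. France} 119 (1991), 33--90.

\bibitem[Kat77]{Kat77} Y.~Katznelson. Sigma-finite invariant measures for smooth mappings of the circle. \emph{J. Analyse Math.} 31 (1977), 1--18.

\bibitem[Kec95]{Kec95} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Graduate Texts in Mathematics 156, Springer, 1995.

\bibitem[KH95]{KH95} A.~Katok and B.~Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem[Osi77]{Osi77} M.~Osikawa. Point spectra of non-singular flows. \emph{Publ. Res. Inst. Math. Sci.} 13 (1977), 167--172.

\bibitem[Sor26a]{Sor26a} C.~Sorg. Endpoint Koopman spectral computation: $L^1$ residual bounds, $L^\infty$ instability, and point-spectral SCI calibration families. arXiv:2601.12044.

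\bibitem[Sor26b]{Sor26b} C.~Sorg. Foundational analysis of the Solvability Complexity Index: the Weihrauch-SCI intermediate hierarchy. arXiv:2603.18955.

\end{thebibliography}

\end{document}
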